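# The Exact Order of Bayesian Regret in Contextual Gaussian Process Bandits for Learning Interface Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain physics-informed neural networks depend on a good choice of interface conditions. Li et al. (2022) learn this choice with a contextual Gaussian process bandit. For every sequence of $d$-dimensional contexts, they bound the regret of UCB and Thompson sampling by $O(\sqrt{T(\log T)^{d+2}})$. We determine the optimal regret of their model up to a constant factor. On every context sequence, Thompson sampling has expected regret
$$O\Big(T^{1/3}(\log T/\log\log T)^{2(d-1)/3}\Big).$$
When the context space has nonempty interior, there is a sequence on which every policy incurs regret of this order. The upper bound needs no margin, diversity or distributional assumption on the contexts, and the algorithm does not need the horizon. With one PDE parameter, the optimal order is exactly $T^{1/3}$. We also show that UCB, with its original exploration coefficients, is optimal up to a factor $(\log T)^{2/3+o(1)}$ whose leading exponent does not depend on $d$.

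## 1 Introduction

Multi-domain physics-informed neural networks solve a partial differential equation (PDE) with one network per subdomain, and couple the networks through interface conditions. The best set of conditions varies with the equation. The METALIC method of Li et al. (2022) learns it online. The PDE parameters form the context, each subset of $s$ candidate conditions is an arm, and the reward has a Gaussian process (GP) prior. Their main result, Theorem 3.1, gives
$$\mathbb E[R_T]\lesssim\sqrt{\frac{2^sT(\log T)^{d+1}\log(2^sT^2)}{\log(1+\sigma_0^{-2})}}\tag{1}$$
for the upper confidence bound (UCB) rule and for Thompson sampling (TS), on every context sequence.

However, the argument behind (1) charges each round its full confidence width, even when the best arm is obvious. Uncertainty is costly only near a boundary where two arms tie. This boundary is a random hypersurface, whose position is unknown when the contexts are fixed. To the best of our knowledge, later analyses that cover this model improve only the logarithms in (1), and no matching lower bound was available.

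We close this gap. Our contributions are the following.

- **Upper Bound.** TS has expected regret $O(T^{1/3}(\log T/\log\log T)^{2(d-1)/3})$ on every context sequence. For $d=1$, which covers all four PDE families of Li et al., there is no logarithmic factor.
- **Lower Bound.** No policy has smaller order, even if it knows the horizon and all the contexts in advance.
- **Technique.** A standard margin argument gives the exponent $1/3$, but loses a power of $\log T$. We remove this loss by using the observations that a policy collects at no cost on the favorable side of a boundary. The proof combines random tilts of the boundary with a polynomial interpolation argument across its parallel shifts.
- **UCB.** We give a nearly optimal expected regret bound for UCB, and a high-probability bound with explicit constants.

## 2 Background

**Reward Model.** We use the model in the regret proof of Li et al. (2022). The context space $\mathcal X\subset\mathbb R^d$ is compact, and the arms are $\mathcal P=\{0,1\}^s$ with $s\ge1$. The mean reward is $f\sim\mathcal{GP}(0,\kappa_1\kappa_2)$, where
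$$\kappa_1(x,x')=e^{-\tau_1|x-x'|^2},\qquad \kappa_2(a,a')=e^{-\tau_2\|a-a'\|_1/s},\qquad\tau_1,\tau_2>0.$$
The contexts $x_1,x_2,\ldots\in\mathcal X$ form an arbitrary fixed sequence. Random contexts that are independent of $f$, the noise and the policy's randomization are covered by conditioning.

In round $t$, the policy sees $x_t$, plays $a_t$, and observes $f(x_t,a_t)$ plus independent $N(0,\sigma_0^2)$ noise. With $a_t^*=\arg\max_af(x_t,a)$, the regret is
$$\Delta_t=f(x_t,a_t^*)-f(x_t,a_t),\qquad R_T=\sum_{t\le T}\Delta_t.$$
Expectations include the prior on $f$.

**UCB and Thompson Sampling.** Let $\mu_{t-1}$ and $\sigma_{t-1}$ be the posterior mean and standard deviation. For a fixed $\delta\in(0,1)$, UCB maximizes $\mu_{t-1}(x_t,a)+\sqrt{c_t}\,\sigma_{t-1}(x_t,a)$, where
$$c_t=2\log\frac{2^s\pi^2t^2}{6\delta}.$$
TS draws the vector $(f(x_t,a))_{a\in\mathcal P}$ from its joint posterior and plays the largest coordinate. This is the version analyzed in the proof of (1).

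**Notation.** For $T\ge16$, put
$$L=\log T,\qquad \ell=\log\log T,\qquad N_T=(L/\ell)^{d-1}.$$
Positive constants $c,C$ may change from line to line. They depend only on $d,s,\tau_1,\tau_2,\sigma_0,\mathcal X$, and on $\delta$ in the case of UCB. They never depend on $T$ or on the context sequence.

## 3 Regret of Learning Interface Conditions

### 3.1 Upper Bounds

**Theorem 3.1.** *For every context sequence and every $T\ge16$, Thompson sampling satisfies*
$$\mathbb E[R_T]\le C\,T^{1/3}\left(\frac{\log T}{\log\log T}\right)^{2(d-1)/3},\tag{2}$$
*and UCB satisfies*
$$\mathbb E[R_T]\le C\,T^{1/3}(\log T)^{2/3}\big(N_T+(\log\log T)^2\big)^{2/3}.\tag{3}$$

The constants in Theorem 3.1 depend on $s$. The next bound is weaker in its logarithms, but is fully explicit. Let $\gamma_T=\max\frac12\log\det(I+\sigma_0^{-2}K_T)$ be the maximum information gain, where $K_T$ is the kernel matrix of $T$ context–arm pairs. Set
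$$\Sigma_T=\frac{8c_T\gamma_T}{\log(1+\sigma_0^{-2})},\qquad M_s=\frac{2\sqrt s}{1-e^{-\tau_2/s}}=O(s^{3/2}).$$

**Proposition 3.2.** *For every context sequence and every $T$, with probability at least $1-2\delta$, UCB satisfies*
$$R_T\le\min\Big\{\sqrt{T\Sigma_T},\ 2(M_sT/\delta)^{1/3}\Sigma_T^{2/3}\Big\}.$$

The first term is the classical bound from which (1) is derived.

### 3.2 Lower Bound

**Theorem 3.3.** *Suppose $\mathcal X$ has nonempty interior. For every sufficiently large $T$, there is a sequence $x_1,\ldots,x_T\in\mathcal X$ on which every policy satisfies*
$$\mathbb E[R_T]\ge c\,T^{1/3}\left(\frac{\log T}{\log\log T}\right)^{2(d-1)/3}.$$
*The policy may depend on $T$ and on the whole sequence.*

Together with (2), this gives
$$\inf_{\text{policy}}\ \sup_{x_1,\ldots,x_T}\mathbb E[R_T]\asymp T^{1/3}N_T^{2/3},$$
and TS attains this order.

We briefly explain the rate. Suppose that $n$ contexts move along a line on which an inferior arm becomes optimal. Locating the switch to accuracy $\epsilon$ costs about $1/\epsilon$. Missing it by $\epsilon$ costs about $n\epsilon^2$. The line therefore costs $n^{1/3}$. The kernel allows about $N_T$ parallel lines before the next one can be predicted from the previous ones, for a total of $N_T(T/N_T)^{1/3}$.

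The main work is to show that no other arrangement or ordering of the contexts is worse. This is Proposition B.1. All proofs are in the appendix.

## 4 Related Work

The bound (1) follows the information gain analysis of Srinivas et al. (2010) and its contextual version by Krause and Ong (2011). Russo and Van Roy (2014) obtain bounds of this type for TS, and Sandberg et al. (2025) treat changing arm sets. The improved information gain bound of Iwazaki (2026) replaces $L^{d+1}$ by $L^{d+1}/\ell^d$ in (1), which leaves the factor $\sqrt T$ unchanged.

For continuous actions without contexts, Takeno and Iwazaki (2026) and Zheng (2026) approach the $\sqrt T$ lower bound of Scarlett (2018) by localizing near the maximizer. Zheng counts the cells that meet a near-optimal set, and separates the level of the function in a cell from its variation. Our argument for $d=1$ uses the same two steps near a decision boundary.

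Averaging gaps over the prior goes back to Lai (1987). Atsidakou et al. (2023) use it to obtain finite-time polylogarithmic bounds for a fixed arm set. Splitting rounds by the size of the gap is standard in contextual bandits (Abbasi-Yadkori et al., 2011; Goldenshluger and Zeevi, 2013). Raghavan et al. (2020) obtain $\widetilde O(T^{1/3})$ Bayesian regret for linear bandits with randomly perturbed contexts. Proposition 3.2 is a direct combination of these ideas with Gaussian anti-concentration in the style of Chernozhukov et al. (2015). The sharp order in (2) requires the additional arguments of Appendix C.

Several other tools have earlier sources. The symmetry between a posterior sample and the true function is from Russo and Van Roy (2014). Lemma A.1 is an elliptical potential argument in the spirit of the eluder dimension (Russo and Van Roy, 2013). Repeatedly deleting points of high leverage resembles the outlier removal of Dunagan and Vempala (2004). The lower bound uses a standard two-point comparison (Lattimore and Szepesvári, 2020). Each of its lines is a smoothly changing bandit, whose worst-case version is studied by Jia et al. (2023).

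## 5 Conclusion

We have identified the optimal Bayesian regret of the single-stage bandit of Li et al. (2022) as a function of the horizon, in every dimension, and shown that Thompson sampling attains it. Like (1), the results assume that the GP model is correct and that the contexts do not react to the rewards. We have not determined the optimal dependence on $s$, or whether the extra logarithms for UCB are necessary.

# Appendix

Throughout, $T$ is sufficiently large. Bounded $T$ can be absorbed into the constants of the upper bounds, since $\mathbb E\Delta_t\le C$.

## A Preliminaries

Rescale the contexts so that $\kappa_1(x,x')=e^{-|x-x'|^2/2}$, and fix $A\ge1$ with $\mathcal X\subset[-A,A]^d$. A *standard process* is
$$g(x)=e^{-x\cdot x/2}\sum_{\alpha\in\mathbb N^d}\xi_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\qquad \xi_\alpha\ \text{i.i.d. }N(0,1).$$
It has covariance $\kappa_1$. Its reproducing kernel Hilbert space $\mathcal H$ consists of the same series with square-summable coefficients, and the norm of $\mathcal H$ is translation invariant. For every unit vector $\psi\in\mathcal H$, we can write $g=\xi\psi+g^\perp$, with $\xi\sim N(0,1)$ independent of $g^\perp$.

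Let $\|h\|_r$ be the supremum of $|h|$ on the complex polydisc of radius $r$ centered at the origin. The process $g$ is entire, and $\mathbb E\|g\|_r<\infty$. If $\|h\|_{\mathcal H}\le1$, then Cauchy–Schwarz gives
$$|h|\le1\ \text{ and }\ |\nabla h|\le1\ \text{ on }\mathbb R^d,\qquad \|h\|_r\le e^{dr^2}.\tag{4}$$

The matrix $\kappa_2$ is a tensor power of a positive definite $2\times2$ matrix, so it is positive definite. Fix an arm $b$. Gaussian regression gives
$$f(\cdot,b)=vg+\text{a linear combination of the other arms},$$
where $v\in(0,1]$ is a constant and $g$ is a standard process independent of the other arms. Hence
$$G:=f(\cdot,b)-\max_{a\ne b}f(\cdot,a)=vg+\text{a process independent of }g.\tag{5}$$
For fixed $x$ and $a\ne b$, Gaussian density bounds give
$$\mathbb P(|G(x)|\le y)\le Cy,\qquad\mathbb P(|f(x,a)-f(x,b)|\le y)\le Cy.\tag{6}$$

For a set $S\subset\{1,\ldots,T\}$ of rounds, define
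$$Q_S(h)=\|h\|_{\mathcal H}^2+\sigma_0^{-2}\sum_{k\in S}h(x_k)^2,$$
and let $V_S$ be the operator of this quadratic form. Hadamard's inequality in the basis above gives
$$0\le\log\det V_S\le\sum_\alpha\log\Big(1+\frac{TA^{2|\alpha|}}{\sigma_0^2\alpha!}\Big)\le\Gamma:=CL^{d+1}.\tag{7}$$

Let $P_t=\{k<t:a_k=b\}$. The posterior variance of $f(x_t,b)$ based only on the rounds in $P_t$ is $\max\{h(x_t)^2:Q_{P_t}(h)\le1\}$. Further observations can only decrease it. The maximizer $h_t$ with $h_t(x_t)>0$ therefore satisfies
$$Q_{P_t}(h_t)\le1,\qquad h_t(x_t)\ge\sigma_{t-1}(x_t,b).\tag{8}$$
Playing $b$ in round $t$ multiplies $\det V_{P_t}$ by $1+\sigma_0^{-2}h_t(x_t)^2$. Summing over arms, we obtain, for every policy and every $\epsilon\in(0,1]$,
$$\#\{t\le T:\sigma_{t-1}(x_t,a_t)\ge\epsilon\}\le C\Gamma\epsilon^{-2}.\tag{9}$$

We need a version of this argument for differences of function values. Fix $\epsilon>0$. A *functional of size $B$* has one of the following forms, with $y,y'\in\mathcal X$:

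- $\Lambda h=h(y)/\epsilon$, where $1/\epsilon\le B$;
- $\Lambda h=(h(y)-h(y'))/\epsilon$, where $|y-y'|_\infty/\epsilon\le B$.

**Lemma A.1.** *Let $B,Y\ge2$ and $1/B\le\theta\le1$. Let $\Lambda_1,\ldots,\Lambda_N$ have size $B$. Let $h_1,\ldots,h_N$ be entire functions, real on $\mathbb R^d$, such that*
$$\|h_i\|_{2AY}\le B,\qquad\Lambda_ih_i\ge\tfrac12,\qquad\sum_{k<i}(\Lambda_kh_i)^2\le\theta^2.$$
*Then, with $\beta=\log(NB)$,*
$$N\log\Big(1+\frac1{8\theta^2}\Big)\le C\beta\Big(1+\frac{\beta}{\log Y}\Big)^d.$$

*Proof.* Expand in the monomials $e_\alpha=(x/(2AY))^\alpha$. By Parseval's identity on the torus, the coefficient vector of $h_i$ has norm at most $B$. The functional $\Lambda_k$ corresponds to a vector $y_k$ with
$$|y_{k,\alpha}|=|\Lambda_ke_\alpha|\le B\max(1,|\alpha|)(2Y)^{-|\alpha|}\le BY^{-|\alpha|}.$$
Put $M_i=I+\theta^{-2}B^2\sum_{k<i}y_ky_k^\top$. Then $h_i^\top M_ih_i\le2B^2$, so Cauchy–Schwarz gives $y_i^\top M_i^{-1}y_i\ge1/(8B^2)$. Each step thus multiplies the determinant by at least $1+1/(8\theta^2)$.

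On the other hand, Hadamard's inequality gives
$$\log\det M_{N+1}\le\sum_\alpha\log(1+e^{6\beta}Y^{-2|\alpha|}).$$
Let $n=\lceil3\beta/\log Y\rceil$. Each term with $|\alpha|\le n$ is at most $7\beta$, and the remaining terms sum to at most $C(n+1)^{d-1}$. ∎

## B Regret Bound Proof

We reduce Theorem 3.1 to a count of the rounds in which an uncertain arm is narrowly suboptimal:
$$\mathcal N(\epsilon,z)=\#\{t\le T:\ \sigma_{t-1}(x_t,a_t)\ge\epsilon,\ \ 0<\Delta_t\le z\epsilon\}.$$

**Proposition B.1.** *Suppose a policy satisfies*
$$\mathbb E\,\#\{t\le T:\Delta_t\ge\eta\}\le CL^{d+2}\eta^{-2}\qquad\text{for all }\eta\in(0,1].\tag{10}$$
*If $T^{-1/3}L^{-1}\le\epsilon\le T^{-1/3}L^{d+2}$ and $1\le z\le L$, then*
$$\mathbb E\,\mathcal N(\epsilon,z)\le C\big(N_T+\log^2(2z)\big)\epsilon^{-2}.$$

The proof is in Appendix C. For larger $\epsilon$, the bound (9) will suffice.

Below we set $\epsilon_j=2^j\epsilon_0$, with $\epsilon_0$ to be chosen. A round has *class* $0$ if $\sigma_{t-1}(x_t,a_t)\le\epsilon_0$. It has class $j\ge1$ if this standard deviation lies in $(\epsilon_{j-1},\epsilon_j]$. Only classes $j\le CL$ occur. Within a round, write $F(a)$, $\mu(a)$ and $\sigma(a)$ for $f(x_t,a)$ and its posterior mean and standard deviation.

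### B.1 Thompson Sampling

Let $\widetilde F$ be the posterior sample. Define
$$W=F(a_t^*)-F(a_t)+\widetilde F(a_t)-\widetilde F(a_t^*),\qquad Z=\max_a\frac{\max\{|F(a)-\mu(a)|,|\widetilde F(a)-\mu(a)|\}}{\sigma(a)}.$$
Given the history, $F$ and $\widetilde F$ are independent with the same law, and $\mathbb P(Z>y)\le Ce^{-y^2/2}$. Exchanging $F$ and $\widetilde F$ swaps $a_t$ and $a_t^*$ and preserves $W$. With $\mathcal A=\{\sigma(a_t^*)\le\sigma(a_t)\}$, it follows that
$$\mathbb E\Delta_t=\tfrac12\mathbb EW\le\mathbb E[W\mathbf 1_{\mathcal A}],\qquad \Delta_t\le W\le4Z\sigma(a_t)\ \text{ on }\mathcal A.\tag{11}$$
The same symmetry gives
$$\mathbb P(\Delta_t\ge\eta)\le2\,\mathbb P(Z>\sqrt{2L})+2\,\mathbb P\Big(\sigma(a_t)\ge\frac{\eta}{4\sqrt{2L}}\Big).$$
Summing over $t$ and using (9) proves (10).

Set $\epsilon_0=(N_T/T)^{1/3}$. We split the contribution of class $j$ to (11) according to whether $Z>4j$.

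**Large deviations.** Suppose $\mathcal A$ holds, the class is $j$, and $Z\le y$ for an integer $y\ge1$. If $a_t^*=a\ne b=a_t$, then $F(a)\ge F(b)$ and $\widetilde F(a)\le\widetilde F(b)$. Hence the history-measurable event
$$\mathcal B=\{\sigma(a),\sigma(b)\le\epsilon_j,\ \ |\mu(a)-\mu(b)|\le2y\epsilon_j\}$$
occurs. On $\mathcal B$, the conditional probability of $|F(a)-F(b)|\le2(y+1)\epsilon_j$ is at least $1/2$. Thus $\mathbb P(\mathcal B)\le Cy\epsilon_j$ by (6).

Now sum over pairs of arms and over the events $y-1<Z\le y$, using the conditional tail bound for $Z$. This gives
$$\mathbb E[W;\ \mathcal A,\ \text{class }j,\ Z>4j]\le C\epsilon_j^2\sum_{y>4j}y^2e^{-(y-1)^2/2}\le C\epsilon_j^2\,8^{-j}.$$
The sum over all classes and rounds is at most $CT\epsilon_0^2$. This covers all of class $0$.

**Small deviations.** For $j\ge1$, the rounds with $Z\le4j$ contribute at most
$$16j\epsilon_j\,\mathbb E\,\mathcal N(\epsilon_{j-1},32j).$$
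If $\epsilon_{j-1}\le T^{-1/3}L^{d+2}$, then $j\le C\ell$ and Proposition B.1 applies. These classes contribute at most
$$C\sum_{j\ge1}\frac{j\,(N_T+\log^2(64j))}{\epsilon_j}\le\frac{CN_T}{\epsilon_0}.$$
By (9), the remaining classes contribute at most $\sum_jCL\Gamma/\epsilon_j\le CT^{1/3}$.

The total is $C(T\epsilon_0^2+N_T/\epsilon_0+T^{1/3})\le CT^{1/3}N_T^{2/3}$, which proves (2). ∎

### B.2 UCB

Let $\mathcal E_t$ be the event that $|F(a)-\mu(a)|\le\sqrt{c_t}\,\sigma(a)$ for all arms. A union bound and the UCB rule give
$$\mathbb P(\mathcal E_t^c)\le\frac{6\delta}{\pi^2t^2},\qquad\Delta_t\le z\sigma(a_t)\ \text{ on }\mathcal E_t,\qquad z=2\sqrt{c_T}\asymp\sqrt L.\tag{12}$$
Together with (9), this proves (10). By Cauchy–Schwarz, the events $\mathcal E_t^c$ contribute at most $\sum_tC/t\le CL$ to the expected regret.

Put $N'=N_T+\ell^2$ and $\epsilon_0=(N'/(zT))^{1/3}$. By (6), class $0$ contributes at most $CT(z\epsilon_0)^2$. Class $j\ge1$ contributes at most $z\epsilon_j\mathbb E\,\mathcal N(\epsilon_{j-1},2z)$. As above, these terms sum to at most $C(zN'/\epsilon_0+T^{1/3})$. The total is at most $Cz^{4/3}T^{1/3}N'^{2/3}$, which proves (3). ∎

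## C Counting Uncertain Rounds near a Boundary

We prove Proposition B.1. Fix arms $a\ne b$, and let $H$ be the set of rounds counted by $\mathcal N(\epsilon,z)$ with $a_t^*=a$ and $a_t=b$. It suffices to bound $\mathbb E|H|$.

Put $w=z\epsilon$. By (5) and (8), each $t\in H$ satisfies
$$G(x_t)=f(x_t,b)-f(x_t,a)\in[-w,0),\qquad h_t(x_t)\ge\epsilon,\qquad\sum_{k\in H,\,k<t}h_t(x_k)^2\le\sigma_0^2.\tag{13}$$
We use the parameters
$$\eta=\epsilon L^{2d+3},\qquad m=\epsilon^{-2}L^{-2d-3},\qquad\omega=L^{-4d-9},$$
$$\lambda_j=2^jL^{1/(2d+2)},\qquad r_j=\epsilon e^{\lambda_j}\qquad(0\le j\le J).$$
Here $J$ is the largest index with $\lambda_J\le\frac12\log(1/\epsilon)$. Thus
$$w\le\eta\le\omega,\qquad J\le C\ell,\qquad r_J\le\sqrt\epsilon,\qquad1/\epsilon\le e^{4\lambda_J}.$$
Both $e^{\lambda_0}$ and $1/\epsilon$ grow faster than every power of $L$. All distances in this appendix are in the maximum norm.

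Let $\mathcal M=\{k\le T:\Delta_k\ge\eta\}$. By (10) and Markov's inequality,
$$\mathbb P(|\mathcal M|>m)\le CL^{-d-1}.\tag{14}$$
If $G(x_k)>\eta$ and $k\notin\mathcal M$, then the policy played $b$ in round $k$. These are the observations that come at no cost.

### C.1 Tilting the Boundary

The first lemma shows that these observations also control functions on the other side of the boundary, except close to the current context.

**Lemma C.1.** *Fix $t$, $r>0$, $\nu\ge\eta$ and $\theta\in(0,1]$. There is an event $\mathcal I$ with*
$$\mathbb P(\mathcal I,\ |G(x_t)|\le w)\le Cw\,\frac{\Gamma\nu}{r\theta}$$
*and the following property. If $\mathcal I$ fails and $|\mathcal M|\le m$, then there is a set $X$ of at most $4dm\Gamma$ rounds such that*
$$\sum_{\substack{k<t,\ k\notin X\\|G(x_k)|\le\nu,\ |x_k-x_t|_\infty\ge r}}h_t(x_k)^2\le8d\sigma_0^2\theta.$$

*Proof.* Call a set $S$ of rounds *stable* if
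$$\sigma_0^{-2}h(x_k)^2\le\frac{Q_S(h)}{2m}\qquad\text{for all }k\in S,\ h\in\mathcal H.$$
A union of stable sets is stable. Hence each $S$ has a largest stable subset $S^\circ$, and $S^\circ$ increases with $S$.

Deleting a round that violates the inequality multiplies $\det V_S$ by at most $1-1/(2m)$. By (7), a stable set is reached after at most $2m\Gamma$ deletions. Therefore
$$|S\setminus S^\circ|\le2m\Gamma,\qquad Q_{S^\circ\setminus\mathcal M}\ge\tfrac12Q_{S^\circ}\ \text{ whenever }|\mathcal M|\le m.\tag{15}$$

The earlier rounds at distance at least $r$ from $x_t$ are covered by the $2d$ sets
$$\mathcal C=\{k<t:\pm(x_k-x_t)_i\ge r\}.$$
Fix one of them, and let
$$\psi(x)=\pm(x-x_t)_i\,e^{-|x-x_t|^2/2}.$$
This is a unit vector in $\mathcal H$. It vanishes at $x_t$, and $v\psi(x_k)\ge c_*r$ for $k\in\mathcal C$, with a constant $c_*>0$.

Write $g=\xi\psi+g^\perp$, and condition on $g^\perp$ and the other arms. This determines $G(x_t)$. It also determines the increasing family
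$$S(u)=\{k\in\mathcal C:G(x_k)+(u-\xi)v\psi(x_k)>0\},\qquad u\in\mathbb R.$$
The function $\Phi(u)=\log\det V_{S(u)^\circ}$ is nondecreasing, with values in $[0,\Gamma]$. Put $\zeta=2\nu/(c_*r)$. Since the density of $\xi$ is at most one,
$$\mathbb E_\xi[\Phi(\xi+\zeta)-\Phi(\xi-\zeta)]\le2\zeta\Gamma.$$
Let $\mathcal I$ be the event that this increment exceeds $\theta$ for at least one of the $2d$ sets. Markov's inequality and (6) give the stated probability bound.

Suppose $\mathcal I$ fails and $|\mathcal M|\le m$. Put $S_\pm=S(\xi\pm\zeta)^\circ$. The eigenvalues of $V_{S_-}^{-1/2}V_{S_+}V_{S_-}^{-1/2}$ are at least one, and their product is at most $e^\theta$. Hence $Q_{S_+}\le e^\theta Q_{S_-}$.

Every $k\in S(\xi-\zeta)$ has $G(x_k)>2\nu$, so $S_-\setminus\mathcal M\subset P_t$. By (15) and (8),
$$\sigma_0^{-2}\sum_{k\in S_+\setminus S_-}h_t(x_k)^2\le2\theta\,Q_{S_-}(h_t)\le4\theta\,Q_{P_t}(h_t)\le4\theta.$$
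Finally, each $k\in\mathcal C$ with $|G(x_k)|\le\nu$ belongs to $S(\xi+\zeta)\setminus S(\xi-\zeta)$. It thus lies in $S_+\setminus S_-$, unless it is one of the at most $2m\Gamma$ rounds in $S(\xi+\zeta)\setminus S_+$. Put the latter rounds in $X$, and sum over the $2d$ sets. ∎

### C.2 Subsampling

Let $\mathcal R$ contain each round with probability $p=c_0\epsilon^2$, independently of the other rounds and of everything else. Here $c_0$ is a small constant. Write $\mathcal R_t=\{k\in\mathcal R:k<t\}$. Call $t\in H\cap\mathcal R$ *good* if the following three conditions hold.

**(a)** $\sum_{k\in\mathcal R_t\cap H}h_t(x_k)^2\le\epsilon^2/16$.

**(b)** For every $j\le J$ and every $k\in\mathcal R_t\cap H$ with $|x_k-x_t|_\infty\ge r_j$, we have $|h_t(x_k)|\le\epsilon e^{-\lambda_j/8}$.

**(c)** The sum of $h_t(x_k)^2$ over those $k\in\mathcal R_t$ with $|G(x_k)|\le\omega$ and $|x_k-x_t|_\infty\ge1/L$ is at most $\epsilon^2$.

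Let $H^*$ be the set of good rounds.

**Lemma C.2.** $\mathbb E|H|\le C\epsilon^{-2}(1+\mathbb E|H^*|)$.

*Proof.* Apply Lemma C.1 with $(r,\nu,\theta)=(r_j,\eta,e^{-\lambda_j/2})$ for each $j\le J$, and with $(r,\nu,\theta)=(1/L,\omega,1)$. Call $t$ *regular* if none of the corresponding events $\mathcal I$ occurs. The expected number of irregular rounds in $H$ is at most
$$CTw\Gamma\Big(L^{2d+3}\sum_je^{-\lambda_j/2}+\omega L\Big)\le C\epsilon^{-2}(T\epsilon^3)\,zL^{d+2}\omega\le C\epsilon^{-2}.$$
By (9) and (14), the event $|\mathcal M|>m$ also contributes at most $C\epsilon^{-2}$ to $\mathbb E|H|$.

Now condition on everything except $\mathcal R$. Suppose that $|\mathcal M|\le m$ and that $t\in H$ is regular. The union $X_t$ of the sets $X$ from Lemma C.1 contains at most $4d(J+2)m\Gamma\le\epsilon^{-2}$ rounds. So $\mathcal R_t$ meets $X_t$ with probability at most $c_0$.

Apply Markov's inequality to (13) and to the sums in Lemma C.1. Condition (a) fails with probability at most $16\sigma_0^2c_0$. Apart from the event that $\mathcal R_t$ meets $X_t$, conditions (b) and (c) fail with total probability at most
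$$8d\sigma_0^2c_0\Big(1+\sum_je^{-\lambda_j/4}\Big).$$
These events depend only on $\mathcal R_t$. For small $c_0$, round $t$ is therefore good with probability at least $p/2$. ∎

It remains to show that $\mathbb E|H^*|\le C(N_T+\log^2(2z))$.

### C.3 Repeated Visits to a Cell

**Lemma C.3.** *Partition $\mathbb R^d$ into half-open grid cells of side $r\ge\epsilon$. At most $C\log^{d+1}(2r/\epsilon)$ good rounds are preceded by another good round in the same cell.*

*Proof.* For each such $t$, let $t'$ be the latest earlier good round in its cell. Put $\Lambda_th=(h(x_t)-h(x_{t'}))/\epsilon$. By (13) and (a), $\Lambda_th_t\ge3/4$. Each good round appears in at most two of these functionals, so (a) also gives $\sum_{k<t}(\Lambda_kh_t)^2\le1/4$.

Apply Lemma A.1 with $Y=2$, $\theta=1$ and $B=Cr/\epsilon$, using (4). The number $N$ of such rounds satisfies $N\le C\log^{d+1}(CNr/\epsilon)$, which implies the claim. ∎

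**The case $d=1$.** Take $r=w$, and let $D=f(\cdot,b)-f(\cdot,a)$. A cell containing a good round either lies inside $\{|D|\le w\}$, or contains a solution of $|D|=w$.

There are $O(1/w)$ cells meeting $\mathcal X$. By (6), the expected number of the first kind is $O(1)$. For the second kind we use Rice's formula: a centered stationary Gaussian process with smooth paths takes any given value at an expected rate of at most $\pi^{-1}(\operatorname{Var}D'/\operatorname{Var}D)^{1/2}$ per unit length. This also gives $O(1)$ cells.

Hence $\mathbb E|H^*|\le C(1+\log^2(2z))$, which proves Proposition B.1 for $d=1$.

### C.4 Comparing Parallel Boundaries

Now let $d\ge2$, and take cells of side $r_0$. Lemma C.3 accounts for at most $C\lambda_0^{d+1}=C\sqrt L\le CN_T$ good rounds.

The remaining good rounds lie in distinct cells. Divide them into $2^d$ groups according to the parities of the cell coordinates, and fix one group. Its contexts are at mutual distance at least $r_0$.

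For $t$ in this group, let $t'$ be the earlier round in the group whose context is nearest to $x_t$, with ties broken by index. Let $\rho_t$ be that distance, with $\rho_t=\infty$ if there is no earlier round. We assign a type and a functional to $t$:

- If $r_j\le\rho_t<r_{j+1}$ with $j<J$, then $t$ has *type* $j$, and $\Lambda_th=(h(x_t)-h(x_{t'}))/\epsilon$.
- If $\rho_t\ge r_J$, then $t$ has type $J$, and $\Lambda_th=h(x_t)/\epsilon$.

Fix a type $j$ and write $\lambda=\lambda_j$. Each functional of this type has size $e^{4\lambda}$, and its evaluation points are within $\sqrt\epsilon$ of each other. By (b), a round $t$ of this type satisfies
$$|h_t(x_k)|\le\epsilon e^{-\lambda/8}\qquad\text{for every earlier round }k\text{ in its group}.\tag{16}$$

Let $\xi_0$ be the coefficient of $e^{-x\cdot x/2}$ in $g$. The entire function
$$U(x)=\xi_0-v^{-1}e^{x\cdot x/2}\big(f(x,b)-f(x,a)\big)$$
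is independent of $\xi_0$, and $\mathbb E\|U\|_{5A}\le C$. The event $\|U\|_{5A}>L^{d+1}$ has probability at most $CL^{-d-1}$. By (9), it contributes at most $Cp\,\Gamma\epsilon^{-2}L^{-d-1}\le C$ to $\mathbb E|H^*|$.

Fix all randomness except $\xi_0$, including the noise, the policy's random seeds and $\mathcal R$. Assume that $\|U\|_{5A}\le L^{d+1}$. Each value $\xi_0=u$ now determines a complete run of the policy, which we call *level* $u$. Write $H(u)$ and $G_u$ for its set $H$ and function $G$. By (13) and (5),
$$t\in H(u)\ \Longrightarrow\ |U(x_t)-u|\le Cw,\qquad\qquad|G_u-G_{u'}|\le|u-u'|.\tag{17}$$
Let $n_j(u)$ be the number of rounds of type $j$ in the chosen group at level $u$.

**Lemma C.4.** *For every interval $I$ of length $\omega/2$,*
$$\int_In_j(u)\,du\le C|I|(\lambda/\ell)^{d-1}.$$

*Proof.* We merge the rounds from about $\lambda/\ell$ levels, and show that the merged list has length $O((\lambda/\ell)^d)$.

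**Step 1: choosing levels.** By (17), we may assume that $|u|\le L^{d+1}+2$ on $I$, since otherwise $n_j$ vanishes there. Put
$$q=\Big\lfloor\frac{\lambda}{64(5d+12)\ell}\Big\rfloor.$$
Divide $I$ into $2q$ equal subintervals. Let $I_1,\ldots,I_q$ be either the odd-numbered or the even-numbered ones, and draw independent uniform points $u_l\in I_l$. They are separated by at least $\omega/(4q)\ge L^{-4d-10}$. By (17), the sets $H(u_l)$ are disjoint.

Collect the rounds of type $j$ in the chosen group from all $q$ levels. Each round keeps the function $h_t$ and the functional $\Lambda_t$ of its own run.

Call a collected round $t$ from level $u_l$ *spoiled* if, for some $l'\ne l$, there is a round $k\in\mathcal R_t\cap H(u_{l'})$ with
$$|x_k-x_t|_\infty\ge1/L,\qquad|h_t(x_k)|>\epsilon e^{-\lambda/8}.$$
Such a round $k$ has $|G_{u_l}(x_k)|\le w+\omega/2\le\omega$. By (c), it belongs to a set of at most $e^{\lambda/4}\le\epsilon^{-1/8}$ rounds that is determined by $u_l$ and $t$.

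For fixed $k$ and $l'$, (17) gives $\mathbb P(k\in H(u_{l'}))\le Cwq/\omega$. Given $u_l$, round $t$ is therefore spoiled with probability at most $C\epsilon^{-1/8}wq^2/\omega\le1/2$. Discard the spoiled rounds, and sort the rest by time.

**Step 2: separating the levels.** Define
$$F_l(x)=\prod_{l'\ne l}\left(\frac{U(x)-u_{l'}}{u_l-u_{l'}}\right)^2.$$
On the polydisc of radius $5A$, each fraction has modulus at most $3L^{5d+11}\le L^{5d+12}$. The choice of $q$ gives
$$\|F_l\|_{5A}\le e^{\lambda/32}.$$
At a context from $H(u_l)$, every fraction is within $CwL^{4d+10}\le\epsilon^{3/4}$ of one. At a context from another of the $q$ levels, one fraction has modulus at most $\epsilon^{3/4}$. Since $\sqrt\epsilon\le e^{-\lambda}$,
$$F_l(x_k)\ge0.9\ \ (k\in H(u_l)),\qquad|F_l(x_k)|\le\epsilon e^{-\lambda/8}\ \ (k\in H(u_{l'}),\ l'\ne l).\tag{18}$$

**Step 3: truncating the multiplier.** For a retained round $t$ from level $u_l$, let $\Pi_t$ be the Taylor polynomial of $F_l$ at $x_t$, of total degree $n=\lceil7\lambda/\ell\rceil$. By Cauchy's estimates, the Taylor coefficients are bounded by $e^{\lambda/32}(4A)^{-|\alpha|}$. Put $Y=\lambda^{1/4}$. Summing the coefficient bounds gives
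$$\sup_{\mathcal X}|\Pi_t|\le2^de^{\lambda/32},\qquad\|\Pi_t\|_{2AY}\le(n+1)^dY^ne^{\lambda/32}\le e^{3\lambda}.\tag{19}$$
On the complex polydisc of radius $4/L$ around $x_t$, the remainder satisfies
$$|F_l-\Pi_t|\le2^de^{\lambda/32}(2/L)^n\le e^{-6\lambda}.\tag{20}$$
Within distance $3/L$ of $x_t$, its first partial derivatives are consequently at most $Le^{-6\lambda}$.

Set $\widetilde h_t=\Pi_th_t$. By (4) and (19), $\|\widetilde h_t\|_{2AY}\le e^{4\lambda}$.

**Step 4: applying Lemma A.1.** We claim that, for all retained rounds $k<t$,
$$|\Lambda_k\widetilde h_t|\le e^{-\lambda/16},\qquad\Lambda_t\widetilde h_t\ge\tfrac12.\tag{21}$$
There are three cases for the first inequality.

1. Round $k$ comes from the same level as $t$. By (16) and (19), $|\Lambda_k\widetilde h_t|\le2^{d+1}e^{\lambda/32-\lambda/8}\le e^{-\lambda/16}$.
2. Round $k$ comes from another level, and $|x_k-x_t|_\infty\ge2/L$. The evaluation points of $\Lambda_k$ belong to earlier good rounds of that level, at distance at least $1/L$ from $x_t$. Since $t$ is not spoiled, the calculation in case 1 applies again.
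3. Round $k$ comes from another level, and $|x_k-x_t|_\infty<2/L$. By (4) and (18), $|\Lambda_k(F_lh_t)|\le2e^{-\lambda/8}$. The evaluation points are within $3/L$ of $x_t$. So (4), (20) and the derivative bound give
$$|\Lambda_k((F_l-\Pi_t)h_t)|\le Ce^{4\lambda}Le^{-6\lambda}\le e^{-\lambda}.$$
The sum of the two bounds is at most $e^{-\lambda/16}$.

For the second inequality, $\widetilde h_t(x_t)=F_l(x_t)h_t(x_t)\ge0.9\epsilon$. If $j<J$, then (16) and (19) give $|\widetilde h_t(x_{t'})|\le\epsilon e^{-\lambda/16}$. This proves (21).

Take any initial segment of the retained list, of length $N\le e^{\lambda/16}$. By (21), Lemma A.1 applies with $B=e^{4\lambda}$ and $\theta^2=e^{-\lambda/16}$. Since $\log Y\ge\ell/(8d+8)$, it gives
$$N\lambda\le C\lambda(\lambda/\ell)^d.$$
The resulting bound $N\le C(\lambda/\ell)^d$ is smaller than $\lfloor e^{\lambda/16}\rfloor$. It therefore holds for the whole list.

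Each round was retained with conditional probability at least $1/2$, so
$$\sum_{l=1}^q\frac1{|I_l|}\int_{I_l}n_j(u)\,du\le C(\lambda/\ell)^d.$$
Use $|I_l|=|I|/(2q)$ and $q\asymp\lambda/\ell$, and add the bounds for the odd and even subintervals. ∎

To finish, partition $\mathbb R$ into intervals of length $\omega/2$. The standard normal density $\varphi$ satisfies $\sum_I|I|\sup_I\varphi\le2$. Lemma C.4 thus gives
$$\mathbb E_{\xi_0}n_j(\xi_0)\le C(\lambda_j/\ell)^{d-1}.$$
Since $d\ge2$, the sum over $j$ is geometric, and is at most $C(L/\ell)^{d-1}=CN_T$. Summing over the $2^d$ groups gives $\mathbb E|H^*|\le CN_T$. Lemma C.2 completes the proof of Proposition B.1. ∎

## D Lower Bound Proof

We prove Theorem 3.3.

**The contexts.** After a translation, $\mathcal X$ contains $[0,\varsigma]^d$ for some $\varsigma\in(0,1]$. Put
$$n=\Big\lfloor\frac{L}{10d\ell}\Big\rfloor,\qquad N=n^{d-1}\asymp N_T,\qquad T'=\lfloor T/N\rfloor,\qquad\epsilon=(T')^{-1/3}.$$
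Take the points $y\in\{0,\varsigma/n,\ldots,(n-1)\varsigma/n\}^{d-1}$ one after another. For each, present the contexts $(y,\varsigma i/T')$ in the order $i=1,\ldots,T'$. When $d=1$, there is a single line. Any leftover rounds are placed at the end.

It suffices to show that each line costs at least $c/\epsilon$ in expectation. Fix a line, an arm $b$, and the function $G$ in (5).

**A coordinate that affects only this line.** For $i<d$, let $\pi_i$ be the Lagrange polynomial on the $n$ grid values that equals one at $y_i$ and zero at the others. Put
$$\Psi(x)=e^{-|x|^2/2}\prod_{i<d}\pi_i(x_i).$$
This function vanishes on all the other lines. The inequality $k!(n-1-k)!/n^{n-1}\ge(2e)^{-n}$ shows that $|\pi_i|\le(4e/\varsigma)^n$ on the complex unit circle. By Parseval's identity and the series description of $\mathcal H$,
$$\|\Psi\|_{\mathcal H}^2\le\big(n!\,C^{2n}\big)^{d-1}\le L^{nd}\le T^{1/10}.$$

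Write $g=\xi\Psi/\|\Psi\|_{\mathcal H}+g^\perp$. On the chosen line, the coefficient of $\xi$ in $G$ is $v'e^{-x_d^2/2}$, where $v'\ge cT^{-1/20}\ge\epsilon$. Increasing $\xi$ by $h=\epsilon/v'\le1$ raises $f(\cdot,b)$ and $G$ on this line by an amount in $[\epsilon/2,\epsilon]$. It changes no other arm and no other line.

**An event of constant probability.** Let $\mathcal G$ be the event that all of the following hold:

- $G(y,0)\le-1$ and $G(y,\varsigma)\ge0$;
- $G$ is $M$-Lipschitz along the line;
- $|\xi|\le M$.

The values of all arms at the two endpoints form a nondegenerate Gaussian vector, so the first condition has positive probability. By stationarity, a sufficiently large constant $M$ gives $\mathbb P(\mathcal G)\ge p_0>0$, uniformly over the line and $T$.

**A two-point comparison.** Condition on $g^\perp$ and the other arms. Let $r(\xi)$ be the conditional expected regret on this line. Suppose that $\mathcal G$ holds at $\xi$, and let $y^*$ be the first value of the last coordinate at which $G=-\epsilon/8$.

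Let $I$ be the set of rounds on the line whose last coordinate lies in $[y^*-\epsilon/(8M),y^*]$. Then $|I|\ge c\epsilon T'=c\epsilon^{-2}$. On these rounds, $G\in[-\epsilon/4,-\epsilon/8]$ under $\xi$, and $G\ge\epsilon/4$ under $\xi+h$.

Let $n_b$ count the plays of $b$ on this line up to the end of $I$. Each costs at least $\epsilon/8$ under $\xi$, so
$$r(\xi)\ge\frac\epsilon8\,\mathbb E_\xi n_b.$$
By the chain rule, the Kullback–Leibler divergence between the laws of the history up to that time, under $\xi$ and $\xi+h$, is at most $\epsilon^2\mathbb E_\xi n_b/(2\sigma_0^2)$.

Choose a small constant $c'$. If $\mathbb E_\xi n_b>c'\epsilon^{-2}$, then $r(\xi)\ge c/\epsilon$. Otherwise, Markov's and Pinsker's inequalities give $\mathbb P_{\xi+h}(n_b\le|I|/2)\ge1/2$, so $r(\xi+h)\ge\epsilon|I|/16\ge c/\epsilon$. In both cases,
$$r(\xi)+r(\xi+h)\ge c/\epsilon\qquad\text{on }\mathcal G.$$

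For $|u|\le M$, we have $\varphi(u)/\varphi(u+h)\le e^{M+1}$. Hence $\mathbb E[\mathbf 1_{\mathcal G}\,r(\xi+h)]\le e^{M+1}\mathbb E\,r(\xi)$, and therefore $\mathbb E\,r(\xi)\ge c/\epsilon$. Summing over the lines gives
$$\mathbb E[R_T]\ge cN(T')^{1/3}\ge cT^{1/3}N_T^{2/3}.\qquad∎$$

## E Proof of the Explicit Bound

We prove Proposition 3.2. Fix a context and write $F(a)=f(x,a)$. Let $\operatorname{gap}$ be the difference between the two largest coordinates of $F$, and put $\rho=e^{-\tau_2/s}$.

For an arm $a$, write $F(b)=\kappa_2(a,b)F(a)+F^\perp(b)$, where $F^\perp$ is independent of $F(a)$. Arm $a$ is optimal exactly when
$$F(a)\ge\vartheta:=\max_{b\ne a}\frac{F^\perp(b)}{1-\kappa_2(a,b)}.$$
In that case, $\operatorname{gap}\ge(1-\rho)(F(a)-\vartheta)$. For a standard normal $\xi$ and any real $\vartheta$, we have $\varphi(\vartheta^+)=\mathbb E[\xi^+\mathbf 1_{\xi\ge\vartheta}]$. Thus
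$$\mathbb P(a\text{ optimal},\ \operatorname{gap}\le y)\le\frac{y}{1-\rho}\,\mathbb E\big[F(a)^+\mathbf 1_{\{a\text{ optimal}\}}\big].$$
Summing over arms, and using $\mathbb E(\max_aF(a))^+\le\sqrt{2\log(2^s+1)}\le2\sqrt s$, gives
$$\mathbb P(\operatorname{gap}\le y)\le M_sy.$$

By (12), all the events $\mathcal E_t$ hold with probability at least $1-\delta$. The information gain identity gives
$$\sum_{t\le T}\sigma_{t-1}^2(x_t,a_t)\le\frac{2\gamma_T}{\log(1+\sigma_0^{-2})}$$
(Srinivas et al., 2010, Lemmas 5.3 and 5.4). On this event, $\sum_{t\le T}\Delta_t^2\le\Sigma_T$, and hence $R_T\le\sqrt{T\Sigma_T}$.

Fix $y>0$. By Markov's inequality, with probability at least $1-\delta$, at most $M_sTy/\delta$ rounds have $\operatorname{gap}\le y$. Every round with $0<\Delta_t\le y$ is among them. On both events,
$$R_T\le\frac{M_sTy^2}{\delta}+\frac{\Sigma_T}{y}.$$
Taking $y=(\delta\Sigma_T/(M_sT))^{1/3}$ completes the proof. ∎
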